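\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\out}{\mathrm{out}}
\newcommand{\ko}{\mathsf{o}}
\newcommand{\ke}{\mathsf{e}}
\newcommand{\kh}{\mathsf{h}}
\newcommand{\kv}{\mathsf{v}}

\begin{document}

\title[Deviator detection: a short proof]{Deviator Detection under Perfect
Monitoring of States: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berwanger and Ramanujam stated that strategies which make the identity of a
deviator common knowledge can be synthesised for finite games where the state
is monitored perfectly and the actions imperfectly. We give a short,
elementary proof of this theorem under their definition of knowledge, which
ranges over all histories of the game. The point is that a strategy profile
which detects every deviation eventually must detect every deviation at once.
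Synthesis thus amounts to deleting some moves and testing an automaton for
emptiness.

The original argument passes through a coordination game in which the players
may also rely on all but one of them following the protocol. We show that this
is a different problem, and that it is undecidable even if everybody observes
the state.
\end{abstract}

\maketitle

\section{Introduction}

A musician who plays one wrong note and then returns to the score leaves no
further trace. A colleague who missed the note can only ask the others, and
their answers help only as far as they can be trusted. The processes of a
distributed system are in the same position when they try to agree on who has
departed from a protocol.

In game theory, such an agreement tells the players whom to punish. It has
been studied for repeated games on networks~\cite{RT98,Tomala11} and for
randomised strategies~\cite{AGHSS24}. For games on graphs, there are
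constructions that keep track of the possible deviators when actions are
hidden~\cite{BBMU15}, when a public signal is available~\cite{Bouyer18}, and
when neighbours can exchange messages~\cite{BT19}.

Berwanger and Ramanujam~\cite{BR17} allow arbitrary private observations and
ask for a strategy profile under which any single deviator becomes commonly
known to the others. Their main result states that this synthesis problem is
effectively solvable if the state is perfectly monitored. They outline a proof
in three stages. The problem is turned into an \emph{exposure game} against
Nature, then into a game of incomplete information, and finally into a game of
perfect information on epistemic structures, in the manner of~\cite{BKP11}.
The correctness of the last stage is deferred to a full version. We know of no
such version, and of no other proof.

Here we prove the theorem directly, with the definitions and in the generality
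of~\cite{BR17}. A player who deviates just once creates no later evidence
against herself, so she has to be caught in that very round. Whether this
happens is a property of a single move. It remains to find a target play made
of such moves, which is a matter of graph search. The complete argument is in
Section~\ref{sec:main}.

One point of interpretation needs care. Knowledge is defined in~\cite{BR17} by
quantifying over all histories of the game. The exposure game and the informal
discussion there suggest another reading, where the players take for granted
that at most one of them deviates. The two are treated as equivalent
in~\cite[Lemma~2]{BR17}, but they are not. Our proof does not cover the second
reading, and no proof can: Section~\ref{sec:relative} shows that it makes the
problem undecidable. That section is not needed for the main theorem.

\section{Games}

We use the model of~\cite{BR17}. A \emph{profile} $x=(x^i)_{i\in I}$ has one
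entry for each member of a finite set~$I$ of players, and $x^{-i}$ is what
remains after deleting the entry of player~$i$.

\medskip
\paragraph{Game structure.}
Each player~$i$ has finite sets $A^i$ of actions, $B^i$ of observations, and
$V^i$ of local states. The corresponding sets of profiles are $A$, $B$,
and~$V$, and the elements of $V$ are called \emph{states}. A game consists of
an initial state $v_0$ and a function $\gamma\colon V\times A\to V\times B$
which assigns a successor state and an observation profile to every
\emph{move} $(v,a)$. We write $\beta^i(v,a)$ for the observation of
player~$i$; it includes her own action and local state.

As the actions determine the states, we identify \emph{histories} with words
in $A^*$ and \emph{plays} with words in $A^\omega$. Two histories are
\emph{indistinguishable} to player~$i$, written $\tau\sim^i\tau'$, if they give
her the same sequence of observations. In particular, they have the same
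length. The game has \emph{perfect monitoring of the state} if any two
histories that are indistinguishable to some player end at the same state.

\medskip
\paragraph{Strategies and targets.}
A \emph{strategy} of player~$i$ is a function $s^i\colon(B^i)^*\to A^i$. It is
\emph{finite-state} if a finite automaton computes it. A strategy profile $s$
generates a unique play $\out(s)$. Note that a player can carry out any given
sequence of actions, by ignoring the content of her observations.

A \emph{target} is a set $W$ of plays specified by a finite automaton. We take
this to be a nondeterministic B\"uchi automaton that reads the moves of the
play. The other usual kinds of $\omega$-automata can be converted effectively
into this form~\cite{Thomas90}.

\section{Deviator detection}\label{sec:def}

A set $E$ of histories is \emph{common knowledge} among a coalition $C$ at a
history~$\tau$ if every chain of histories
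$\tau\sim^{j_1}\tau_1\sim^{j_2}\dots\sim^{j_m}\tau_m$ with
$j_1,\dots,j_m\in C$ ends in~$E$.

For an action profile $a$, let $\Delta^i(a)$ be the set of profiles that differ
from~$a$ in the action of player~$i$ and nowhere else. The event that $i$ has
deviated from a play $\pi=a_1a_2\dots$ is
\[
  D^i(\pi):=\bigcup_{t\ge1} a_1\dots a_{t-1}\,\Delta^i(a_t)\,A^* .
\]
A profile $s$ with outcome $\pi=\out(s)$ is a \emph{deviator-detection
strategy} for~$W$ if
\begin{enumerate}[(i)]
\item $\pi\in W$, and
\item for every player $i$, each play $\out(s^{-i},r^i)\neq\pi$ obtained with
a strategy~$r^i$ has a prefix at which $D^i(\pi)$ is common knowledge among
$I\setminus\{i\}$.
\end{enumerate}
Given $\gamma$ and $W$, the \emph{synthesis problem} is to produce a
finite-state deviator-detection strategy or to report that there is none.
These are the definitions of~\cite[Section~3]{BR17}.

\section{Perfect monitoring of states}\label{sec:main}

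The following is Theorem~4 of~\cite{BR17}, with a complexity bound added.

\begin{theorem}\label{thm:main}
For games with perfect monitoring of the state and arbitrary private monitoring
of actions, the synthesis problem of Section~\ref{sec:def} is effectively
solvable. The time required is polynomial in the size of the transition table
and of the B\"uchi automaton for the target.
\end{theorem}

We replace condition~(ii) by a condition on single moves. Say that player~$j$
\emph{recognises} a set $X\subseteq A$ at state~$v$ if $d\in X$ and
$\beta^j(v,d)=\beta^j(v,e)$ imply $e\in X$. A move $(v,a)$ is
\emph{transparent} if, for each player~$i$ with at least two actions, every
player $j\ne i$ recognises both $\{a\}$ and $\Delta^i(a)$ at~$v$.

\begin{lemma}\label{lem:local}
Under perfect monitoring of the state, a strategy profile satisfies
condition~\textup{(ii)} if, and only if, all moves of its outcome are
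transparent.
\end{lemma}

\begin{proof}
Let $\pi=a_1a_2\dots$ be the outcome and $v_0,v_1,\dots$ its states.

Suppose that all moves of $\pi$ are transparent and that player~$i$ deviates,
for the first time in round~$t$. Then she has at least two actions, and the
resulting play has a prefix in
\[
  E:=a_1\dots a_{t-1}\,\Delta^i(a_t)\subseteq D^i(\pi).
\]
Let $\tau\in E$ and $\tau'\sim^j\tau$ with $j\neq i$. Since $j$ recognises
$\{a_m\}$ at $v_{m-1}$, induction on $m<t$ shows that $\tau'$ begins with
$a_1\dots a_m$. Since $j$ also recognises $\Delta^i(a_t)$ at $v_{t-1}$, we get
$\tau'\in E$. Thus no chain for the coalition $I\setminus\{i\}$ leaves~$E$,
which proves~(ii).

Conversely, assume~(ii). Fix a round~$t$, a player~$i$ with at least two
actions, and a player $j\ne i$. Put $x:=a_1\dots a_{t-1}$, and consider
profiles $d,e$ with $\beta^j(v_{t-1},d)=\beta^j(v_{t-1},e)$. Then
$xd\sim^j xe$. By perfect monitoring of the state, these histories end at the
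same state, and therefore
\begin{equation}\label{eq:swap}
  xdy\sim^j xey\qquad\text{for all }y\in A^*.
\end{equation}

Suppose first that $d\in\Delta^i(a_t)$. Let $i$ play $d^i$ in round~$t$ and
$a^i_m$ in every other round~$m$, while the others follow their strategies.
By~(ii), the event $D^i(\pi)$ is common knowledge at some prefix of this play.
That prefix lies in $D^i(\pi)$, so it has the form $xdy$, and \eqref{eq:swap}
yields $xey\in D^i(\pi)$. But the only round of $xey$ in which $i$ can act
differently than in~$\pi$ is round~$t$. Hence $e\in\Delta^i(a_t)$. This shows
that $j$ recognises $\Delta^i(a_t)$ at~$v_{t-1}$.

Suppose now that $d=a_t$. Let $i$ deviate for the first time in round $t+1$.
Again (ii) and \eqref{eq:swap} yield $xey\in D^i(\pi)$ for some~$y$, so either
$e=a_t$ or $e\in\Delta^i(a_t)$. The latter is impossible, because $j$
recognises $\Delta^i(a_t)$ and $d$ lies outside this set. Hence $j$ recognises
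$\{a_t\}$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Find the transparent moves by comparing entries of the transition table, and
delete all other moves. In the product of the remaining graph with the
automaton for~$W$, search for a reachable cycle through an accepting state. If
there is none, then no play in~$W$ consists of transparent moves, and by
Lemma~\ref{lem:local} no deviator-detection strategy exists. Otherwise, we
obtain such a play of the form $uw^\omega$. Let each player carry out her part
of it regardless of what she observes, using a counter with $|u|+|w|$ states.
By Lemma~\ref{lem:local}, this profile is a deviator-detection strategy. All
steps take polynomial time.
\end{proof}

\section{Knowledge relative to the protocol}\label{sec:relative}

Lemma~\ref{lem:local} also shows how demanding the definition is. In the
beeping networks discussed in~\cite{BR17}, each node has two actions and
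observes one bit besides its own action. With three or more nodes, one bit
cannot separate the agreed profile and the deviations of two other nodes, so no
move is transparent. Passing on an accusation does not help, because the
recipient cannot exclude a history where the accuser lies as well.

It is natural to ask whether Theorem~\ref{thm:main} survives when such
histories are excluded. For a profile~$s$, let $H(s)$ be the set of histories
in which all players but at most one follow~$s$. We call $s$ a \emph{relative
detection strategy} if it satisfies (i) and~(ii) with the chains in the
definition of common knowledge confined to~$H(s)$.

The \emph{exposure game} of~\cite[Section~3.1]{BR17} builds in the same
assumption. Here the players have extra actions for accusing one another, and
their observations are as in~$\gamma$. Nature may at any time alter the action
of one player, whom it controls from then on. If Nature never intervenes, the
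players must produce a play in~$W$, without accusations. If it takes over
player~$i$, all the others must accuse~$i$ in the same round, with no earlier
accusation.

\begin{theorem}\label{thm:undec}
It is undecidable whether a game admits a relative detection strategy, and also
whether the players can win its exposure game. This holds for finite-state as
well as arbitrary strategies, already with thirteen players, four reachable
states that everybody observes, and a target consisting of one play.
\end{theorem}

We let two players describe a computation without knowing whether they are
asked about equal or adjacent positions. This method goes back
to~\cite{PR79,PR90}; for versions with tilings,
see~\cite{BGIZ02,BvdB15,Gimbert22}. The use of two interchangeable deviators
comes from the proof of~\cite[Theorem~3]{BR17}. That uncertainty about
unchanging facts can lead to undecidability is known from wait-free computing
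and epistemic planning~\cite{GK99,AB13}. Our particular difficulty is that the
game has no hidden state with which to generate adjacent positions. We hand
this task to a player and show that cheating cannot help her.

\subsection{Stationary tilings}

A \emph{domino system} consists of a finite set~$T$, an element $t_0\in T$, and
relations $R_\kh,R_\kv\subseteq T\times T$. A \emph{tiling} is a map
$f\colon\mathbb N^2\to T$ with $f(0,0)=t_0$ such that, for all $p,q$,
\[
  \bigl(f(p,q),f(p+1,q)\bigr)\in R_\kh
  \quad\text{and}\quad
  \bigl(f(p,q),f(p,q+1)\bigr)\in R_\kv .
\]
It is \emph{stationary} if there is a threshold~$n$ such that
$f(p,q)=f(\min(p,n),\min(q,n))$ for all $p,q$. The classical encoding of
machines by dominoes~\cite{Buchi62} gives the following.

\begin{lemma}\label{lem:domino}
It is undecidable whether a domino system has a stationary tiling.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine that starts on cell~$0$ of a blank one-way
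tape, moves its head in every step, and never leaves the tape. If it halts, we
repeat the last configuration forever. Let $c(p,q)$ be the content of cell~$p$
at time~$q$, including the control state if the head is there, and let
$c(-1,q)$ be a fresh symbol~$\#$. The machine yields a rule~$\delta$ with
$c(p,q+1)=\delta(c(p-1,q),c(p,q),c(p+1,q))$ for $p\ge0$.

Dominoes are tuples $(l,m,r,z)$ of three symbols and a bit, and
$t_0:=(\#,c(0,0),\square,1)$, where $\square$ is the blank. We allow
$(l',m',r',z')$ to follow $(l,m,r,z)$
\begin{itemize}
\item in $R_\kh$, if $(l',m',z')=(m,r,z)$, and $z=1$ implies $r'=\square$;
\item in $R_\kv$, if $m'=\delta(l,m,r)$ and $z'=0$, and $l=\#$ implies $l'=\#$.
\end{itemize}
By induction on the rows, there is exactly one tiling: $f(p,q)$ consists of
$c(p-1,q)$, $c(p,q)$, $c(p+1,q)$, and a bit that is set just for $q=0$. If the
machine halts, it uses bounded time and space, so $f$ is stationary.
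Otherwise, any two consecutive rows differ.
\end{proof}

\subsection{The reduction}

Fix a domino system. We use four \emph{tests} $K:=\{\ko,\ke,\kh,\kv\}$, for
origin, equality, and horizontal and vertical adjacency. Put
$R_\ko:=\{(t_0,t_0)\}$, and let $R_\ke$ be the equality on~$T$. The players are:
\begin{itemize}
\item for each $k\in K$, two \emph{suspects} $k'$ and $k''$ with actions in
$\mathbb Z_2\times\mathbb Z_2$; we write $c_k$ for the sum of their actions in
the current round;
\item a \emph{relay}, with actions in $K\times\{0,1\}$;
\item two \emph{tilers}, with actions in $T$;
\item a \emph{clock}, with actions \emph{go} and \emph{stop};
\item a \emph{witness}, whose actions are the names of the eight suspects.
\end{itemize}
Fix a default action for each player. The target is $W:=\{\pi\}$, where $\pi$
is the play in which everybody always takes the default action.

The states are \textsf{start}, which is initial, \textsf{test}, \textsf{open},
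and \textsf{dead}; formally, each player holds a copy as her local state. In
every round, a player observes the new state, her own action, and otherwise
only what is listed below.
\begin{itemize}
\item At \textsf{start}, if exactly one player departs from the default and she
is a suspect $k'$ or~$k''$, the game moves to \textsf{test}. The relay is
told~$k$, and the witness is told the name of the suspect. Any other action
profile is shown to everybody and leads to \textsf{open}.
\item The states \textsf{open} and \textsf{dead} are absorbing. Every action
profile played at \textsf{open} is shown to everybody.
\item At \textsf{test}, let $(\ell,z)$ be the action of the relay. If
$c_k\ne(0,0)$ for some $k\ne\ell$, the game moves to \textsf{dead}. Otherwise,
the clock decides. On \emph{stop}, the game moves to \textsf{open} if the pair
of actions of the tilers is in~$R_\ell$, and to \textsf{dead} if not. On
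\emph{go}, it stays at \textsf{test} and delivers the following signals, where
$(\xi,\eta):=c_\ell$.
\end{itemize}
\[
\begin{array}{c|ccc}
\ell & \text{first tiler} & \text{second tiler} & \text{relay}\\ \hline
\ko & (0,0)      & (0,0)      & \text{none}\\
\ke & (\xi,\eta) & (\xi,\eta) & \text{none}\\
\kh & (\xi,\eta) & (z,\eta)   & \xi\\
\kv & (\xi,\eta) & (\xi,z)    & \eta
\end{array}
\]
Over $n$ such rounds, each tiler thus receives a pair of words in $\{0,1\}^n$.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Lemma~\ref{lem:domino}, it suffices to show that a stationary tiling yields
finite-state solutions to both problems, and that any solution to either
problem yields a stationary tiling.

\medskip
\emph{From tilings to strategies.}
Let $f$ be stationary with threshold $n\ge1$, and write $\lambda(x)$ for the
number of leading ones of a word $x\in\{0,1\}^n$. We define a finite-state
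profile~$s$ with outcome~$\pi$. At \textsf{test}, the suspects play $(0,0)$,
and the clock plays \emph{go} for $n$ rounds and then \emph{stop}. The relay
plays the test she was told, with the last bit she received, or with $1$ if
she has received none. In the \emph{stop} round, a tiler who has received
$(x,y)$ plays $f(\lambda(x),\lambda(y))$. At \textsf{open}, the witness plays
the name she was told on entering \textsf{test}, if there is one. In all other
situations, the players take their default actions.

Unless a suspect deviates in the first round, all actions are public, and any
deviation is common knowledge at once. So let a suspect $i\in\{k',k''\}$
deviate in the first round. The relay then names~$k$, and the other pairs of
suspects have sum zero, so the play stays at \textsf{test} until the clock
stops. If $k=\ko$, both tilers play~$t_0$. If $k=\ke$, they play the same
domino. If $k=\kh$, they receive $(x,y)$ and $(1x_1\dots x_{n-1},y)$ for some
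$x,y$, and
\[
  \lambda(1x_1\dots x_{n-1})=\min(\lambda(x)+1,n).
\]
As $f$ is stationary, their dominoes form a pair in~$R_\kh$. The case $k=\kv$
is symmetric. Hence the play reaches \textsf{open}, where the witness
names~$i$.

Everybody observes both the visit to \textsf{test} and this announcement. In
any history of $H(s)$ with these two features, a suspect has deviated in the
first round. The witness therefore follows~$s$, and the suspect is~$i$. Thus
$s$ is a relative detection strategy. To win the exposure game, the players
follow $s$ and accuse the deviator in the round after she is publicly
identified.

\medskip
\emph{From strategies to tilings.}
For a profile~$s$ and a suspect~$i$, an \emph{$i$-play} is a play in which $i$
deviates in the first round and then acts arbitrarily, while all others
follow~$s$. A solution to either problem gives a profile $s$ with outcome~$\pi$
such that, for each $k\in K$,
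\begin{equation}\label{eq:sep}
\text{the clock distinguishes every $k'$-play from every $k''$-play.}
\end{equation}
For a relative detection strategy, this holds because the prefixes of a
$k''$-play lie in $H(s)\setminus D^{k'}(\pi)$. Given a winning profile in the
exposure game, obtain $s$ by replacing accusations with default actions. The
two profiles act alike until the first accusation. At this point the clock
names $k'$ in a $k'$-play and $k''$ in a $k''$-play, so her observation
sequences must differ.

We first claim that \emph{every $k'$-play reaches \textsf{open}}. Given one
that does not, form a $k''$-play in which $k''$ reproduces its sums~$c_k$ from
the second round on. She can do so because the next action of $k'$ is
determined by $s$ and the history. At \textsf{test} and \textsf{dead}, the
transitions and signals ignore the witness and depend on $k'$ and $k''$ only
through~$c_k$. By induction on the rounds, the two plays have the same states,
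and all players other than these three have the same actions and observations
in both. This contradicts~\eqref{eq:sep}.

The claim has two consequences. First, in a $k'$-play the relay names $k$ in
every round at \textsf{test}. Otherwise, $k'$ could make $c_k$ nonzero in that
round and send the play to \textsf{dead}. Second, every $k'$-play stays at
\textsf{test} until the clock stops, and the clock does stop. As she sees only
the states and her own actions, the number~$n$ of preceding \emph{go} rounds at
\textsf{test} is the same for all~$k$ and all $k'$-plays.

During these $n$ rounds, $k'$ can make the sums $c_k$ spell any pair $(x,y)$ of
words in $\{0,1\}^n$. For $k=\kh$, the relay is shown only~$x$, so the bits she
plays form a word $g_\kh(x)$. Likewise, for $k=\kv$ they form a word
$g_\kv(y)$. The tilers are not told~$k$, so their actions in the \emph{stop}
round are functions $F_1,F_2$ of the pairs of words they have received. Since
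every $k'$-play reaches \textsf{open}, test~$\ke$ gives $F_1=F_2=:F$,
test~$\ko$ gives $F(0^n,0^n)=t_0$, and the other two tests give
\[
  \bigl(F(x,y),F(g_\kh(x),y)\bigr)\in R_\kh,\qquad
  \bigl(F(x,y),F(x,g_\kv(y))\bigr)\in R_\kv
\]
for all $x,y$. By iterating $g_\kh$ and $g_\kv$, we obtain a tiling
\[
  f(p,q):=F\bigl(g_\kh^{\,p}(0^n),\,g_\kv^{\,q}(0^n)\bigr).
\]

Finally, the relay plays her bit in each round before she receives the signal
of that round. So each $g\in\{g_\kh,g_\kv\}$ maps words that agree on their
first $m<n$ letters to words that agree on their first $m+1$ letters. Hence
$g^n$ is constant, and $g^p(0^n)=g^n(0^n)$ for all $p\ge n$. Whatever strategy
the relay uses, $f$ is stationary.
\end{proof}

In these games, the first move of~$\pi$ is not transparent, since the clock
cannot tell a deviation of $k'$ from one of~$k''$. None of them has a
deviator-detection strategy in the sense of Section~\ref{sec:def}, although the
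exposure game can be won whenever there is a stationary tiling. Thus the
equivalence in~\cite[Lemma~2]{BR17} fails for the definitions as given.
Changing the definitions to restore it would make the main theorem false.

\section{Conclusion}

With perfect monitoring of the state and knowledge over all histories, deviator
detection is a safety condition on the agreed play. The solutions are exactly
the profiles whose outcome lies in the target and uses only transparent moves.
Their behaviour after a deviation is irrelevant, and finite memory suffices
whenever there is a solution at all.

Once the players may rely on the protocol, communication becomes useful, and a
public state no longer ensures decidability. Our reduction uses four states and
thirteen players. It does not settle the relative problem for repeated games,
which have a single state, or for smaller numbers of players.

\begin{thebibliography}{99}

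\bibitem{AGHSS24}
N.~Alon, B.~Gunby, X.~He, E.~Shmaya, and E.~Solan, \emph{Identifying the
deviator}, Ann. Appl. Probab. \textbf{34} (2024), no.~5, 4694--4708.

\bibitem{AB13}
G.~Aucher and T.~Bolander, \emph{Undecidability in epistemic planning}, Proc.
IJCAI 2013, pp.~27--33.

\bibitem{BGIZ02}
D.~S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein, \emph{The
complexity of decentralized control of Markov decision processes}, Math. Oper.
Res. \textbf{27} (2002), no.~4, 819--840.

\bibitem{BKP11}
D.~Berwanger, {\L}.~Kaiser, and B.~Puchala, \emph{A perfect-information
construction for coordination in games}, Proc. FSTTCS 2011, LIPIcs, vol.~13,
pp.~387--398.

\bibitem{BR17}
D.~Berwanger and R.~Ramanujam, \emph{Deviator detection under imperfect
monitoring}, extended abstract, arXiv:1712.09686, 2017.

\bibitem{BvdB15}
D.~Berwanger and M.~van den Bogaard, \emph{Consensus game acceptors and
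iterated transductions}, arXiv:1501.07131, 2015.

\bibitem{Bouyer18}
P.~Bouyer, \emph{Games on graphs with a public signal monitoring}, Proc.
FoSSaCS 2018; arXiv:1710.07163.

\bibitem{BBMU15}
P.~Bouyer, R.~Brenguier, N.~Markey, and M.~Ummels, \emph{Pure Nash equilibria
in concurrent deterministic games}, Log. Methods Comput. Sci. \textbf{11}
(2015), no.~2:9.

\bibitem{BT19}
P.~Bouyer and N.~Thomasset, \emph{Nash equilibria in games over graphs equipped
with a communication mechanism}, Proc. MFCS 2019; arXiv:1906.07753.

\bibitem{Buchi62}
J.~R. B\"uchi, \emph{Turing-machines and the Entscheidungsproblem}, Math. Ann.
\textbf{148} (1962), 201--213.

\bibitem{GK99}
E.~Gafni and E.~Koutsoupias, \emph{Three-processor tasks are undecidable}, SIAM
J. Comput. \textbf{28} (1999), no.~3, 970--983.

\bibitem{Gimbert22}
H.~Gimbert, \emph{Distributed asynchronous games with causal memory are
undecidable}, Log. Methods Comput. Sci. \textbf{18} (2022), no.~3;
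arXiv:2110.14768.

\bibitem{PR79}
G.~L. Peterson and J.~H. Reif, \emph{Multiple-person alternation}, Proc. FOCS
1979, pp.~348--363.

\bibitem{PR90}
A.~Pnueli and R.~Rosner, \emph{Distributed reactive systems are hard to
synthesize}, Proc. FOCS 1990, pp.~746--757.

\bibitem{RT98}
J.~Renault and T.~Tomala, \emph{Repeated proximity games}, Internat. J. Game
Theory \textbf{27} (1998), 539--559.

\bibitem{Thomas90}
W.~Thomas, \emph{Automata on infinite objects}, Handbook of Theoretical
Computer Science, vol.~B, Elsevier, 1990, pp.~133--191.

\bibitem{Tomala11}
T.~Tomala, \emph{Fault reporting in partially known networks and folk
theorems}, Oper. Res. \textbf{59} (2011), no.~3, 754--763.

\end{thebibliography}

\end{document}
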